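\documentclass[12pt]{amsart}

\usepackage[left=0.9in, right=0.9in, top=1in, bottom=1in]{geometry}
\usepackage{amssymb,amsfonts,amsthm,mathtools}
\usepackage{algpseudocode}
\usepackage{algorithm}
\usepackage{enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\diag}{diag}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\vec}[1]{\ensuremath{\mathbf{#1}}}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}

\title[Almost-Linear Time Support Graphs]{Almost-Linear Time Support Graphs for Ill-Conditioned Block Laplacians and Row-Sparse Matrices}
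\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Block Laplacians of matrix-weighted graphs describe friction in cell-based models and stiffness in trusses. Building a support graph from scalar substitutes for the weights costs a factor of their condition number. The known general constructions that avoid this factor rely on linear system solvers, and block Laplacian systems are as hard as general sparse systems. We show that no such solver is needed. Consider a graph with $n$ vertices, $m$ edges, and positive semidefinite weights of fixed size. For every fixed $\delta>0$, a randomized algorithm uses $O(m^{1+\delta})$ real arithmetic operations to find a reweighted subgraph with $O(nm^\delta/\epsilon^2)$ edges. Its block Laplacian agrees with the original to a factor of $1\pm\epsilon$, up to an additive error of $\exp(-m^\eta)$ times the norm, where $\eta=\eta(\delta)>0$. There is no additive error if the nonzero eigenvalues lie within a factor $\exp(m^\eta)$ of each other. The same bounds hold for sampling the rows of any matrix with a bounded number of nonzeros per row, for which the best previous running time was $\widetilde O(m+n^2)$. The results are asymptotic, and they give no reduction for graphs that already have $O(n)$ edges.
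\end{abstract}

\maketitle

\section{Introduction}

Many models in biology and mechanics attach a vector to each node of a network and couple neighboring nodes through small positive semidefinite matrices. Off-lattice cell-based models are a typical example \cite{VanLiedekerke}. There, each contact between two cells contributes a $3\times3$ friction matrix that resists sliding and separation at different rates. In a truss, each bar contributes a matrix of rank one. In both cases the assembled matrix is the block Laplacian of a matrix-weighted graph.

Steinman and Buttensch\"on \cite{SB} carried Vaidya's support graph preconditioners \cite{Vaidya,Bern} over to this setting. They rank the edges by the smallest eigenvalues of their weights, and their bounds contain the largest condition number $\kappa$ of a weight. They expect the rest of the scalar theory to carry over at the same price, and they point out that their bounds fail for singular weights. This paper asks when that price has to be paid.

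\subsection{Support Graphs and the Factor \texorpdfstring{$\kappa$}{kappa}}

The scalar theory has two main algorithmic results. A Laplacian system can be solved in nearly linear time \cite{STsolve}, and a sparse subgraph with almost the same Laplacian can be found in nearly linear time \cite{STsparse,SS}. The first is unlikely to extend to arbitrary matrix weights. Kyng and Zhang \cite{KZ} showed that block Laplacian systems with $2\times2$ weights of rank one are as hard as general sparse integer systems with polynomially bounded entries and condition number.

For the second, existence is not the difficulty. With weights of fixed size, a subgraph with $O(n/\epsilon^2)$ edges always approximates the block Laplacian to a factor of $1\pm\epsilon$, and it can be found in polynomial time \cite{SHS}. One can also sample edges according to their leverage scores, which generalize effective resistances. Avron and Toledo \cite{AT} proposed this for finite element matrices. Hansen and Ghrist \cite{HG} proposed it for sheaf Laplacians and suggested looking for fast ways to approximate the scores.

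The obstacle is that leverage scores are defined through the inverse matrix. The general methods \cite{LMP,Cohen} estimate them by solving systems in subsampled matrices with $\widetilde O(n)$ rows, where $\widetilde O$ hides logarithmic factors. If the rows are sparse, each solve costs $\widetilde O(n^2)$ operations with the conjugate gradient method; see Kelner \cite{Kelner} for a comparable bound on bit operations. For block Laplacians, a scalar preconditioner gives $\widetilde O(n\sqrt\kappa)$ instead. The best previous running time known to us is therefore
\[
    \widetilde O\bigl(m+n\min\{n,\sqrt\kappa\}\bigr).
\]
Nearly linear time is known for connection Laplacians \cite{KLPSS}, which have a fast solver.

We show that sparsification does not have to go through a solver. Fix $\delta>0$. For some $\eta>0$, we obtain the following with high probability in $O(m^{1+\delta})$ real arithmetic operations.
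\begin{itemize}
    \item Let $B$ be an $m\times n$ matrix with a bounded number of nonzeros per row. We compute upper bounds on all the leverage scores of $B$, regularized by $\exp(-m^\eta)\norm B^2$, whose sum is $O(nm^\delta)$ (Theorem~\ref{thm:leverage}).
    \item Let $G$ be a matrix-weighted graph with semidefinite weights of fixed size. We compute a support graph $H$ with $O(nm^\delta/\epsilon^2)$ edges and
    \[
        (1-\epsilon)L_G\preceq L_H\preceq(1+\epsilon)L_G,
    \]
    provided the nonzero eigenvalues of $L_G$ lie within a factor $\exp(m^\eta)$ of each other. For definite weights, it suffices that the eigenvalues of all the edge weights do (Corollary~\ref{cor:laplacian}). Without either assumption there is an exponentially small additive error (Theorem~\ref{thm:sparsify}).
\end{itemize}
In this range, neither the time nor the size depends on $\kappa$. Our subgraphs are larger than the best possible by a factor $m^\delta$, and the gain in time occurs when $n\ll m\ll n^2$. For example, with $m=n^{3/2}$ and $\kappa=n^2$, the exponent of $n$ in the running time drops from $2$ to any number above $3/2$.

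The idea is to remove the column space of $B$ without finding it. We construct a fast linear map that nearly annihilates $B$ and differs from the identity by a matrix of small rank. Such a map may also annihilate other vectors, so we are free to split a variable into several independent copies. We use this freedom to make certain random walks on the rows mix quickly. A trace comparison then shows that, whatever the entries of $B$ are, alternating projections can stall in only a few directions. We remove those directions explicitly.

\subsection{Outline}

Section~\ref{sec:prelim} gives definitions and standard tools. Section~\ref{sec:mixing} splits the variables, using only the sparsity pattern. Section~\ref{sec:deflation} constructs the annihilating map. Section~\ref{sec:support} derives the leverage score and support bounds. Section~\ref{sec:discussion} discusses related techniques, limitations, and open questions.

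\section{Preliminaries}\label{sec:prelim}

We follow the terminology of \cite{SB}, but we allow singular weights. The symbol $\preceq$ denotes the Loewner order, and $\norm\cdot$ is the Euclidean or spectral norm.

\begin{definition}[Block Laplacian]
A matrix-weighted graph $G$ has a positive semidefinite $d\times d$ weight $w(i,j)$ on each edge and a positive semidefinite self-loop weight $w(i,i)$ at each vertex. Its block Laplacian is the symmetric matrix $L_G$ with
\[
    \vec x^\top L_G\vec x=\sum_{\text{edges }(i,j)}(\vec x_i-\vec x_j)^\top w(i,j)(\vec x_i-\vec x_j)+\sum_i\vec x_i^\top w(i,i)\vec x_i .
\]
A support graph of $G$ keeps the self-loops and a subset of the edges, and multiplies each retained edge weight by a positive scalar.
\end{definition}

The support $\sigma(A,B)$ is the least $s$ with $A\preceq sB$. The condition number of $L_G$ preconditioned by $L_H$ is $\sigma(L_G,L_H)\sigma(L_H,L_G)$. The next lemma shows that a deterministic rule which sees only the eigenvalues of the weights cannot avoid the factor $\kappa$.

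\begin{lemma}
Let $\kappa\ge1$. Fix a connected spanning subgraph $H$ of the complete graph with at most half of the edges, and fix its multipliers. There are edge weights, all with eigenvalues $1$ and $\kappa$, for which $\sigma(L_G,L_H)\sigma(L_H,L_G)\ge\kappa/2$.
\end{lemma}

\begin{proof}
Use $\diag(\kappa,1)$ on the edges of $H$, use $\diag(1,\kappa)$ on the others, and use no self-loops. Some vertex has at most half of its edges in $H$. Let $s$ be the sum of their multipliers. Testing with the first coordinate of this vertex gives $\sigma(L_H,L_G)\ge s/(n-1)$. Testing with the second gives $\sigma(L_G,L_H)\ge\kappa(n-1)/(2s)$.
\end{proof}

After factoring the weights, the edge part of $L_G$ has the form $B^\top B$, where each row of $B$ involves two vertices. We work with the following larger class.

\begin{definition}[Local matrix]
A matrix $B$ whose columns are grouped into $n$ blocks of width $d$ is $q$-local if each row $\vec b_e^\top$ vanishes outside at most $q$ blocks. For $\mu>0$, the $\mu$-leverage score of row $e$ is $\vec b_e^\top(B^\top B+\mu I)^{-1}\vec b_e$.
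\end{definition}

We now fix the parameters for the whole paper. Let $q\ge2$ and $0<\delta\le1$ be constants, and let $m$ be an upper bound on the number of rows. Let $\alpha\le1/8$ be the reciprocal of an integer. Our overheads have the form $m^{O(\alpha)}$, where the constant in the exponent depends only on $q$. We take $\alpha$ small enough that they are all at most $m^\delta$.

For $0<\eta<1$, let $\ell\ge4$ be the least even integer with $(1-\alpha)^{\ell-1}\le\eta$, and put $t=\ell/\alpha$. Since $t$ grows only like $\log(1/\eta)$, we can fix $\eta>0$ with $2\eta(15t)^q\le\alpha$. Set
\[
    \Lambda=\lceil m^\eta\rceil,\qquad k_j=\Lambda^{(15t)^{j-1}}\quad(1\le j\le q),\qquad \zeta=\frac{4^{-q}}{8},\qquad \tau=4^{-2^q}.
\]
All other implied constants may depend on $q$ and $\delta$. The results of Section~\ref{sec:support} are trivial for bounded $m$, so we assume throughout that $m$ is large. In particular, $\Lambda^\alpha$ exceeds every fixed power of $\log m$ that occurs, and $\Lambda^4\le k_q\le m^\alpha$.

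Time is measured in real arithmetic operations, including comparisons, square roots, and draws from standard distributions. ``With high probability'' means with failure probability at most $m^{-c}$, for any constant $c$ chosen in advance. We use polynomially many such events, so we may assume that they all occur.

\begin{lemma}[Standard tools]\label{lem:tools}
Let $A$ have at most $N\le m$ rows and columns. The following hold with high probability.
\begin{enumerate}[label=(\alph*)]
    \item \textup{(Stable sketches \cite{Indyk}.)} For fixed $1\le p\le2$, all the row sums $\sum_f|A_{ef}|^p$ can be estimated within a factor $2$, using $O(\log m)$ products with $A$ and $O(N\log m)$ further time.
    \item \textup{(Power method \cite{KW}.)} If $A\ne0$, then $O(\log m)$ products with $A$ and $A^\top$ yield a unit vector $\vec y\in\range A^\top$ with $\norm{A\vec y}\ge\norm A/2$.
    \item \textup{(Matrix Bernstein inequality \cite{Tropp}.)} Let $X_e\succeq0$ be matrices whose sum has norm at most $4$ and rank $m^{O(1)}$. Let $u_e\ge\norm{X_e}$ and $0<\epsilon\le1$. Put $p_e=\min\{1,c_0\epsilon^{-2}u_e\log m\}$ for a large constant $c_0$. Independently let $s_e=1/p_e$ with probability $p_e$, and $s_e=0$ otherwise. Then $\norm{\sum_e(s_e-1)X_e}\le\epsilon$, and $O(\sum_ep_e+\log m)$ of the $s_e$ are nonzero.
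\end{enumerate}
\end{lemma}

\section{Mixing Hierarchies}\label{sec:mixing}

The rows of a $q$-local matrix can be grouped by their first block, by their second block, and so on. This gives $q$ partitions of the rows. Splitting a variable into copies corresponds to refining one of them. In this section we refine the partitions, without creating many classes, until the random walks between them mix.

\subsection{Finding Pockets}

Let $C$ be a set of $N\le m$ rows with two partitions $\mathcal P$ and $\mathcal Q$. One can picture a bipartite multigraph whose vertices are the classes and whose edges are the rows. Let $A_{\mathcal P}$ and $A_{\mathcal Q}$ be the matrices that replace a vector by its averages over the classes. For $K\subseteq C$, let $D_K$ be the coordinate projection onto $K$. We write $\E$ for the average over $C$.

\begin{definition}[Pocket]
A nonempty set $R\subseteq C$ is a pocket if $|R|\le N/\Lambda$ and, in each of the two partitions, the classes that meet $R$ have total size at most $|R|\,(N/|R|)^{6\alpha}$.
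\end{definition}

We look for pockets inside a set $K$ of rows that have not yet been removed. For $e\in K$, let $\vec 1_e$ be its indicator vector and define
\[
    \vec u_0=N\vec 1_e,\qquad \vec u_s=A_sD_K\vec u_{s-1},\qquad \phi_s(e)=\E\,\vec u_s^{1+\alpha},
\]
where $A_s=A_{\mathcal P}$ for odd $s$, $A_s=A_{\mathcal Q}$ for even $s$, and powers of vectors are entrywise. Then $0\le\vec u_s\le N$ and $\E\,\vec u_s\le1$. By Jensen's inequality, $N^\alpha=\phi_0\ge\phi_1\ge\cdots$. We call $e\in K$ \textit{trapped} if $\phi_\ell(e)\ge\Lambda$. Shrinking $K$ decreases every $\vec u_s$, so it never creates a trapped row.

A \textit{probe} from $e$ with threshold $1\le\theta\le N$ runs this walk for $\ell$ steps, but sets the entries below $\theta$ to zero after each step. By induction, the resulting vectors satisfy
\begin{equation}\label{eq:truncation}
    0\le\vec u_s-\tilde{\vec u}_s\le s\theta .
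\end{equation}
Each has at most $N/\theta$ nonzero entries. A step takes $O(N/\theta)$ time, since we can compute the class averages first and expand only the surviving classes. The probe then examines the sets
\begin{equation}\label{eq:candidate}
    R=\{f\in K:\ \tilde{\vec u}_s(f)\ge a/2,\ \ \tilde{\vec u}_{s+1}(f)\ge b/2\}
\end{equation}
for $1\le s<\ell$ and all powers of two $a,b\in[1,N]$. It \textit{succeeds} if one of them is a pocket with at least $m^{-4\alpha}N/\theta$ rows, and then returns such a pocket. Its total cost is $O((N/\theta)\log^2m)$.

\begin{lemma}\label{lem:probe}
If $e$ is trapped, the probe from $e$ succeeds for some power of two $\theta\in[1,N]$.
\end{lemma}

\begin{proof}
There is an index $1\le s<\ell$ with $\phi_{s+1}\ge\phi_s^{1-\alpha}$, since otherwise $\phi_\ell<m^{(1-\alpha)^{\ell-1}}\le\Lambda$. Write $\phi=\phi_s$, $\vec u=\vec u_s$, and $\vec v=\vec u_{s+1}$, so that $\Lambda\le\phi\le m^\alpha$. The vector $\vec u$ is constant on the classes of one partition, and $\vec v$ is constant on those of the other. Hence
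\[
    \E\,[(D_K\vec u)\,\vec v^\alpha]=\E\,\vec v^{1+\alpha}\ge\phi^{1-\alpha}.
\]
The rows with $\vec u<1$ contribute at most $\E\,\vec v^\alpha\le1$ to the left side, and those with $\vec v<1$ contribute at most $\E\,\vec u\le1$. Sort the other rows into $O(\log^2m)$ groups by rounding $\vec u$ and $\vec v$ down to powers of two. The largest contribution gives powers of two $a,b\in[1,N]$ such that the density $\rho=|R_0|/N$ of $R_0=K\cap\{\vec u\ge a\}\cap\{\vec v\ge b\}$ satisfies
\begin{equation}\label{eq:level}
    ab^\alpha\rho\ge\phi^{1-2\alpha}.
\end{equation}
Markov's inequality bounds $\rho$ by each of $1/a$, $\phi/a^{1+\alpha}$, and $\phi/b^{1+\alpha}$. Substituting these in \eqref{eq:level} gives, respectively,
\[
    b^\alpha\ge\phi^{3/4},\qquad a\le\phi^2b,\qquad b\le\phi^{2\alpha}a .
\]
Let $z=\min\{a,b\}$. These inequalities imply $z\ge\phi$ and $ab^\alpha\le\phi^2z^{1+\alpha}$. Using \eqref{eq:level} again,
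\begin{equation}\label{eq:volume}
    \phi/z^{1+\alpha}\le\phi^{2+2\alpha}\rho .
\end{equation}

Choose a power of two $\theta$ with $z/(4\ell)<\theta\le z/(2\ell)$. It lies in $[1,N]$. By \eqref{eq:truncation}, the set $R$ in \eqref{eq:candidate} contains $R_0$. The classes that meet $R$ lie in $\{\vec u\ge z/2\}$ for one partition and in $\{\vec v\ge z/2\}$ for the other. By Markov's inequality and \eqref{eq:volume}, each of these sets has size at most
\[
    4N\phi/z^{1+\alpha}\le4\phi^{2+2\alpha}|R_0|\le\phi^3|R| .
\]
Also $|R|\le2N/b\le N\phi^{-1/(2\alpha)}$. Thus $|R|\le N/\Lambda$ and $\phi^3\le(N/|R|)^{6\alpha}$, so $R$ is a pocket. Finally, \eqref{eq:volume} gives $1/z\le\phi^2z^\alpha\rho\le m^{3\alpha}\rho$. Therefore $N/\theta\le4\ell m^{3\alpha}|R|\le m^{4\alpha}|R|$.
\end{proof}

A successful probe costs little more than the size of the pocket it finds. We can therefore afford to remove pockets until few rows are trapped.

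\begin{lemma}\label{lem:pair}
In time $O(Nm^{5\alpha})$ we can, with high probability, partition $C$ into a collection of pockets, an exceptional set of at most $\zeta N$ rows, and a set $C_0$ such that
\[
    \tr\bigl[(A_{\mathcal Q}D_{C_0}A_{\mathcal P}D_{C_0})^t\bigr]\le\Lambda^t .
\]
\end{lemma}

\begin{proof}
Start with $K=C$. Choose $e\in C$ uniformly, and choose a power of two $\theta\in[1,N]$ with probability proportional to $\theta$. This probability lies between $\theta/(2N)$ and $\theta/N$. If $e\in K$, run the probe and remove from $K$ any pocket it returns. The expected cost of this trial is $O(\log^3m)$. If at least $\zeta N$ rows are trapped, Lemma~\ref{lem:probe} shows that it removes at least $\zeta m^{-4\alpha}/2$ rows in expectation.

Run a batch of $\lceil8Nm^{4\alpha}/\zeta\rceil$ trials. If $\zeta N$ rows are trapped at the end, then that many were trapped throughout. At most $N$ rows can be removed, so this has probability at most $1/4$. We cut the batch off if its cost exceeds four times the bound on its expectation, which also has probability at most $1/4$. After $O(\log m)$ batches, fewer than $\zeta N$ rows are trapped with high probability.

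Now estimate every $\phi_\ell(e)$ within a factor $2$, by applying Lemma~\ref{lem:tools}(a) with $p=1+\alpha$ to the transpose of $(A_{\mathcal Q}D_KA_{\mathcal P}D_K)^{\ell/2}$. The rows of $K$ whose estimate is at least $2\Lambda$ are trapped, and they form the exceptional set. The remaining rows form $C_0$. They satisfy $\phi_\ell(e)\le4\Lambda$, and this stays true when $K$ is replaced by $C_0$.

Let $\Theta=(A_{\mathcal Q}D_{C_0}A_{\mathcal P}D_{C_0})^{\ell/2}$ and $\norm{\vec x}_r=(\E|\vec x|^r)^{1/r}$. We have $\norm{\Theta N\vec 1_e}_p\le4\Lambda$ for every $e\in C$, so $\norm{\Theta\vec x}_p\le4\Lambda\norm{\vec x}_1$ for every $\vec x$. The matrix $\Theta$ is nonnegative with row sums at most $1$. Hence $|\Theta\vec x|^r\le\Theta|\vec x|^r$ entrywise for $r\ge1$, which gives
\[
    \norm{\Theta\vec x}_{rp}\le4\Lambda\norm{\vec x}_r .
\]
Put $j=1/\alpha$. Since $p^j\ge2$, iterating yields $\norm{\Theta^j\vec x}_2\le(4\Lambda)^j\norm{\vec x}_1$. The trace in the statement is therefore
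\[
    \tr\Theta^{2j}\le\norm{\Theta^j}_F^2=\frac1N\sum_{e\in C}\norm{\Theta^jN\vec 1_e}_2^2\le(4\Lambda)^{2j}\le\Lambda^t. \qedhere
\]
\end{proof}

\subsection{Splitting Classes}

With two partitions, it is enough to make the walk mix inside each class of a third, coarser partition. With more than two, these coarser partitions interact as well. We index them by \textit{types}, which are the nonempty subsets of $\{1,\dots,q\}$. Two types are \textit{incomparable} if neither contains the other.

\begin{definition}[Mixing hierarchy]
A hierarchy on a set $E$ consists of a partition $\mathcal P_S$ of $E$ for each type $S$, and a capacity $\nu_S(c)>0$ for each class $c\in\mathcal P_S$. We require that $\mathcal P_S$ refines $\mathcal P_T$ when $S\subseteq T$, and that $\sum_c\nu_S(c)\le2|E|$ for each $S$. Let $M_S$ be the matrix whose $(e,f)$ entry is $1/\nu_S(c)$ if $e$ and $f$ lie in the same class $c\in\mathcal P_S$, and zero otherwise. The hierarchy is mixing if
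\[
    \tr_C\bigl[(M_SM_T)^t\bigr]\le\Lambda^t
\]
for all incomparable $S,T$ and all $C\in\mathcal P_{S\cup T}$. Here $\tr_C$ is the trace of the diagonal block indexed by $C$.
\end{definition}

\begin{theorem}\label{thm:hierarchy}
Suppose we are given $q$ partitions of a set $E$ with $|E|\le m$, each with at most $n$ classes. In time $|E|m^{O(\alpha)}$ we can, with high probability, find a mixing hierarchy in which $\mathcal P_{\{i\}}$ refines the $i$-th given partition and every $\mathcal P_S$ has at most $nm^{O(\alpha)}$ classes.
\end{theorem}

\begin{proof}
We first treat a subset $E_0$ containing at least half of $E$. Initialize $\mathcal P_{\{i\}}$ to the $i$-th given partition, and let $\mathcal P_S=\{E\}$ for $|S|\ge2$. Then proceed in rounds.

In each round, for every incomparable pair $S,T$, apply Lemma~\ref{lem:pair} to each class of $\mathcal P_{S\cup T}$ with the partitions induced by $\mathcal P_S$ and $\mathcal P_T$. Stop if, for every pair, the pockets cover fewer than $\zeta|E|$ rows. Otherwise choose one pair whose pockets cover at least $\zeta|E|$ rows, and put $U=S\cup T$. For every type $U'\subseteq U$, refine $\mathcal P_{U'}$ by intersecting its classes with each of these pockets and with the complement of their union. This preserves the refinement relations between types.

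Let $c_S(e)$ be the class of $e$ in $\mathcal P_S$, and put $h_S=\sum_e\log|c_S(e)|$. Each $h_S$ is nonincreasing and lies in $[0,|E|\log m]$. A refinement decreases $h_U$ by at least
\[
    g=\sum_R|R|\log\frac{|C_R|}{|R|}\ge\zeta|E|\log\Lambda,
\]
where $R$ runs over the pockets and $C_R$ is the class of $\mathcal P_U$ containing $R$. The values of $g$ over all rounds add up to at most $2^q|E|\log m$. Hence there are $O(1)$ rounds.

Next we bound the decrease of $h_{\{i\}}$ in one round. It is zero unless $i\in U$, in which case $\mathcal P_{\{i\}}$ refines $\mathcal P_S$ or $\mathcal P_T$. For any nonempty set $R$, concavity gives
\[
    \sum_{e\in R}\log\frac{|c_{\{i\}}(e)|}{|c_{\{i\}}(e)\cap R|}\le|R|\log\Biggl(\frac1{|R|}\sum_{c\in\mathcal P_{\{i\}},\ c\cap R\ne\emptyset}|c|\Biggr).
\]
By the definition of a pocket, the pockets contribute at most $6\alpha g$ in total. The remainder $C'$ of a class $C\in\mathcal P_U$ contributes at most $|C'|\log(|C|/|C'|)\le|C|-|C'|$. These terms add up to at most $\sum_R|R|\le g/\log\Lambda\le\alpha g$. Over all rounds, $h_{\{i\}}$ therefore decreases by at most $7\alpha2^q|E|\log m$.

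By Markov's inequality, at most $|E|/(8q)$ rows see their class in $\mathcal P_{\{i\}}$ shrink by a factor greater than $m^{56q2^q\alpha}$. At most $|E|/(8q)$ rows began in a class smaller than $|E|/(8qn)$. Discard both kinds of rows for every $i$. Also discard all pockets and exceptional sets of the last round, which contain at most $2\zeta4^q|E|=|E|/4$ rows. The set $E_0$ that remains has at least $|E|/2$ rows. Every class that meets $E_0$, of any type, has size at least $|E|/(8qn\,m^{56q2^q\alpha})$. Thus there are at most $nm^{O(\alpha)}$ such classes.

On $E_0$ we use the nonempty classes $c\cap E_0$, with capacities $|c|$. Then $M_S$ is the averaging matrix of $\mathcal P_S$ restricted to $E_0$. The trace in Lemma~\ref{lem:pair} can only decrease when $C_0$ shrinks, so the mixing bound holds.

Repeat the construction on $E\setminus E_0$, and continue until no rows remain. For each type, take the union of the resulting partitions. There are $O(\log m)$ stages, and the capacities of each type add up to at most $|E|(1+\frac12+\frac14+\cdots)$.
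\end{proof}

\section{Block-Structured Deflation}\label{sec:deflation}

Let $B$ be a $q$-local matrix with row set $E$, where $N=|E|\le m$, and with $n$ blocks of width $d\le\Lambda$. Assign $q$ blocks to each row, repeating a block if necessary, and write $B=B_1+\dots+B_q$, where each row of $B_i$ vanishes outside its $i$-th block. Apply Theorem~\ref{thm:hierarchy} to the $q$ partitions of $E$ defined by these blocks.

\begin{definition}[Local subspace]
A subspace of $\R^E$ is $S$-local of width $k$ if it is a direct sum of subspaces of dimension at most $k$, one supported on each class of $\mathcal P_S$. A local basis is the union of orthonormal bases of the summands.
\end{definition}

Restrict the columns of $B_i$ to each class of $\mathcal P_{\{i\}}$ and take the span. This gives an $\{i\}$-local subspace $W_{\{i\}}$ of width $d$ that contains $\range B_i$. Let $W_S=0$ for $|S|\ge2$. Order the types by size, breaking ties arbitrarily.

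Algorithm~\ref{alg:deflate} visits the types in this order and approximately projects out each $W_S$. Projecting out $W_S$ can move part of a vector from $W_T$ into $W_S$. We will show that, up to a small error, the part that moves lies in an $(S\cup T)$-local subspace of small width. The algorithm adds this subspace to $W_{S\cup T}$, which is projected out later in the same sweep.

\begin{algorithm}[ht]
\caption{The matrix $Z$ is stored as a list of its factors.}\label{alg:deflate}
\begin{algorithmic}[1]
\Function{Deflate}{a mixing hierarchy, the initial subspaces $W_S$}
\State $Z\gets I$
\For{$\Lambda^2$ sweeps}
  \ForAll{types $S$, in order}
    \State $Q_T\gets$ a local basis of $W_T$, as the columns of a matrix, for every type $T$
    \State $D\gets$ the projection onto the rows $e$ with $(Q_TQ_T^\top)_{ee}\le\Lambda^4k_{|T|}(M_T)_{ee}$ for all $T$
    \State $V\gets DQ_S$, \quad $\Pi\gets V(\tau^2I+V^\top V)^{-1}V^\top$
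    \State $Y\gets(I-\Pi)D$, \quad $Z\gets YZ$
    \State $W_T\gets YW_T$ for $T\supsetneq S$, \quad $W_T\gets DW_T$ for all other $T$
    \ForAll{$T$ that are later than $S$ and incomparable with $S$}
      \State $J_T\gets$ the projection of Lemma~\ref{lem:lowrank}
      \State $W_{S\cup T}\gets W_{S\cup T}+\range(\Pi Q_TJ_T)$\label{line:add}
    \EndFor
  \EndFor
\EndFor
\State\Return $Z$
\EndFunction
\end{algorithmic}
\end{algorithm}

The next lemma is the only place where mixing is used.

\begin{lemma}\label{lem:lowrank}
Let $S,T$ be incomparable and let $j=|S\cup T|-1$. The matrix $X=Q_S^\top DQ_T$ in Algorithm~\ref{alg:deflate} is block diagonal, with one block for each class of $\mathcal P_{S\cup T}$. With high probability, we can find an orthogonal projection $J_T$, block diagonal in the same way and of rank at most $k_j^{12t}$ in each block, such that
\[
    \norm{X(I-J_T)}\le\tau^2 .
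\]
This takes at most $k_j^{12t}+1$ calls to the power method in each block.
\end{lemma}

\begin{proof}
The block structure holds because $\mathcal P_S$ and $\mathcal P_T$ refine $\mathcal P_{S\cup T}$. Let $X_C$ be the block of a class $C$. By Cauchy--Schwarz and the definition of $D$, the entries of $DQ_SQ_S^\top D$ are bounded in absolute value by those of $\Lambda^4k_jM_S$. The same holds for $T$. Expanding the trace as a sum of products of entries gives
\[
    \tr\bigl[(X_C^\top X_C)^t\bigr]=\tr_C\bigl[(DQ_SQ_S^\top D\cdot DQ_TQ_T^\top D)^t\bigr]\le(\Lambda^4k_j)^{2t}\Lambda^t .
\]

Start with $J=0$ on this block and apply Lemma~\ref{lem:tools}(b) to $X_C(I-J)$. If that matrix is zero, or if the resulting vector satisfies $\norm{X_C\vec y}\le\tau^2/2$, then $\norm{X_C(I-J)}\le\tau^2$ and we stop. Otherwise add $\vec y\vec y^\top$ to $J$ and repeat. The added vectors $\vec y_1,\dots,\vec y_r$ are orthonormal. By Jensen's inequality,
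\[
    r(\tau^2/2)^{2t}\le\sum_i\norm{X_C\vec y_i}^{2t}\le\sum_i\vec y_i^\top(X_C^\top X_C)^t\vec y_i\le\tr\bigl[(X_C^\top X_C)^t\bigr].
\]
Hence $r\le(\Lambda^5k_j)^{2t}\le k_j^{12t}$.
\end{proof}

\begin{lemma}\label{lem:width}
Throughout Algorithm~\ref{alg:deflate}, each $W_T$ is $T$-local of width $k_{|T|}$.
\end{lemma}

\begin{proof}
The matrix $D$ is diagonal, and $Y$ is block diagonal with respect to $\mathcal P_S$. So neither $W_T\gets DW_T$ nor $W_T\gets YW_T$ for $T\supsetneq S$ affects locality or increases the width. Only line~\ref{line:add} adds dimensions, and it never applies to a type of size one. Those types keep width $d\le k_1$. A type of size $j+1$ starts with width zero and receives at most $4^q$ local subspaces of width $k_j^{12t}$ per sweep. Its width stays below $\Lambda^24^qk_j^{12t}\le k_j^{15t}=k_{j+1}$.
\end{proof}

It matters here that the growth of $W_T$ is governed by strictly smaller types, so the widths do not compound from one sweep to the next.

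We measure progress by the sizes of the components of a vector. For $\vec v\in\sum_TW_T$, define its \textit{cost} to be the minimum of $\sum_T\norm{\vec v_T}$ over all decompositions $\vec v=\sum_T\vec v_T$ with $\vec v_T\in W_T$. The cost is at least $\norm{\vec v}$.

\begin{lemma}\label{lem:sweep}
Suppose $\vec v\in\sum_TW_T$ at the start of a sweep. Its image under the matrices $Y$ of that sweep lies in the sum of the updated subspaces, and has at most half the cost.
\end{lemma}

\begin{proof}
Consider the step for a type $S$, and write $\vec v_T=Q_T\vec y_T$, so that $\norm{\vec y_T}=\norm{\vec v_T}$. We have $0\preceq\Pi\preceq I$, $\range\Pi=DW_S$, $Y=D-\Pi$, and $\norm Y\le1$. Since $s/(\tau^2+s^2)\le1/(2\tau)$ for $s\ge0$, the matrix $V'=V(\tau^2I+V^\top V)^{-1}$ has norm at most $1/\tau$. We split each $Y\vec v_T$ among the updated subspaces as follows.
\begin{enumerate}
    \item If $T=S$, then $Y\vec v_S=\tau^2V'\vec y_S$. This lies in $DW_S$ and has norm at most $\tau\norm{\vec v_S}$.
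    \item If $T$ is earlier than $S$, then $Y\vec v_T=D\vec v_T-\Pi\vec v_T$. The terms lie in $DW_T$ and $DW_S$, and each has norm at most $\norm{\vec v_T}$.
    \item If $T\supsetneq S$, then $Y\vec v_T$ lies in $YW_T$ and has norm at most $\norm{\vec v_T}$.
    \item If $T$ is later than $S$ and incomparable with it, then
    \[
        Y\vec v_T=D\vec v_T-\Pi Q_TJ_T\vec y_T-V'\,Q_S^\top DQ_T(I-J_T)\vec y_T .
    \]
    The first two terms lie in the updated $W_T$ and $W_{S\cup T}$, and each has norm at most $\norm{\vec v_T}$. The third lies in $DW_S$ and has norm at most $\tau\norm{\vec v_T}$ by Lemma~\ref{lem:lowrank}.
\end{enumerate}

Start from an optimal decomposition. After $i$ steps, let $a_i$ be the total norm of the components of the types already visited, and let $b_i$ be that of the others. The four cases give
\[
    a_0=0,\qquad a_{i+1}\le2a_i+\tau b_i,\qquad b_{i+1}\le2b_i .
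\]
Thus $a_i\le i2^{i-1}\tau b_0$. The sweep ends at $i=2^q-1$, when all types have been visited and $a_i\le b_0/2$.
\end{proof}

Call a matrix \textit{negligible} if its norm is at most $2^{-\Lambda^2}m^{O(1)}\norm B$.

\begin{theorem}\label{thm:annihilate}
Let $B$ be $q$-local with $N\le m$ rows and $n$ blocks of width at most $\Lambda$. In time $Nm^{O(\alpha)}$ we can, with high probability, construct an $N\times N$ matrix $Z$ such that $ZB$ is negligible,
\[
    \norm Z\le1,\qquad\text{and}\qquad\rank(I-Z)\le N/\Lambda+nm^{O(\alpha)} .
\]
Products with $Z$ and $Z^\top$ take time $Nm^{O(\alpha)}$.
\end{theorem}

\begin{proof}
Run Algorithm~\ref{alg:deflate}. Each factor $Y$ has norm at most $1$. For a unit vector $\vec x$, the initial cost of $B\vec x$ is at most $\sum_i\norm{B_i}\le q\norm B_F\le q\sqrt m\norm B$. Lemma~\ref{lem:sweep} then gives $\norm{ZB\vec x}\le2^{-\Lambda^2}q\sqrt m\norm B$.

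The rank of $I-Z$ is at most the sum of $\rank(I-D)+\rank\Pi$ over all steps, of which there are fewer than $2^q\Lambda^2$. By Lemma~\ref{lem:width}, the diagonal entries of $Q_TQ_T^\top$ add up to at most $k_{|T|}$ on each class $c\in\mathcal P_T$. At most $\nu_T(c)/\Lambda^4$ of them exceed the threshold that defines $D$. Hence $\rank(I-D)\le2^{q+1}N/\Lambda^4$. Also $\rank\Pi\le k_q|\mathcal P_S|\le nm^{O(\alpha)}$. Summing over the steps gives the rank bound.

Each local basis is stored as one dense matrix per class, with at most $Nk_q$ entries in total. Applying $Y$, $Y^\top$, or $Q_S^\top DQ_T$ therefore costs $O(k_q)$ per row involved. Orthonormalization, the inversions that define $\Pi$, the updates of the subspaces, and the power method are all done class by class. One step takes time $O(Nk_q^2\log m)$.
\end{proof}

\section{Support Bounds}\label{sec:support}

Theorem~\ref{thm:annihilate} provides many linear relations that every vector $B\vec x$ satisfies almost exactly. We now use these relations to recover $B\vec x$ from a sample of its entries.

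\begin{lemma}\label{lem:shrink}
Let $B$ be as in Theorem~\ref{thm:annihilate}. In time $Nm^{O(\alpha)}$ we can, with high probability, find a matrix $\tilde B$ made of at most $N/\sqrt\Lambda+nm^{O(\alpha)}$ rescaled rows of $B$, and matrices $F,F'$ of norm at most $3$, such that $B-F\tilde B$ and $\tilde B-F'B$ are negligible. Products with $F$ take time $Nm^{O(\alpha)}$.
\end{lemma}

\begin{proof}
Let $A=I-Z$, with rows $\vec a_e^\top$. Then $\norm A\le2$ and $\norm A_F^2\le4\rank A$. Use Lemma~\ref{lem:tools}(a) to find numbers $u_e$ with
\[
    \norm{\vec a_e}^2+1/\Lambda\le u_e\le4\norm{\vec a_e}^2+1/\Lambda .
\]
Apply Lemma~\ref{lem:tools}(c) to $X_e=\vec a_e\vec a_e^\top$ with $\epsilon=1/9$, and let $\Sigma=\diag(\sqrt{s_e})$. Then
\[
    \norm{A^\top(\Sigma^2-I)A}\le1/9,\qquad\norm\Sigma\le\sqrt\Lambda .
\]
The number of nonzero entries of $\Sigma$ is $O(\log m)(N/\Lambda+nm^{O(\alpha)})$, which is within the stated bound. Take $\tilde B=\Sigma B$, ignoring zero rows, and $F'=\Sigma A$. Then $\norm{F'}\le3$, and $\tilde B-F'B=\Sigma ZB$ is negligible.

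For any vector $\vec v$,
\[
    \norm{\vec v}\le\norm{A\vec v}+\norm{Z\vec v}
    \le\norm{\Sigma A\vec v}+\tfrac13\norm{\vec v}+\norm{Z\vec v}
    \le\norm{\Sigma\vec v}+2\sqrt\Lambda\norm{Z\vec v}+\tfrac13\norm{\vec v}.
\]
Therefore $\Omega=\Sigma^2+4\Lambda Z^\top Z$ satisfies $\frac29I\preceq\Omega\preceq5\Lambda I$. Define
\[
    \Delta=\Bigl(I-\frac\Omega{5\Lambda}\Bigr)^{\Lambda^4},\qquad
    F=(I-\Delta)\Omega^{-1}\Sigma=\frac1{5\Lambda}\sum_{0\le j<\Lambda^4}\Bigl(I-\frac\Omega{5\Lambda}\Bigr)^j\Sigma .
\]
The sum shows that $F$ can be applied in time $Nm^{O(\alpha)}$. We have $0\preceq\Delta\preceq2^{-\Lambda^2}I$. Since $\Sigma^2\preceq\Omega$, it follows that $\norm F^2\le\norm{\Omega^{-1}}\le9/2$. Finally,
\[
    F\tilde B=(I-\Delta)\bigl(B-4\Lambda\Omega^{-1}Z^\top ZB\bigr),
\]
which differs from $B$ by a negligible matrix.
\end{proof}

The matrix $\tilde B$ is again $q$-local, so the lemma can be iterated. This gives the main result.

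\begin{theorem}\label{thm:leverage}
For all fixed $q\ge2$ and $0<\delta\le1$, there are $\eta>0$ and a randomized algorithm with the following property. Let $B\ne0$ be a $q$-local matrix with $m$ rows and $n$ blocks of width at most $m^\eta$, and put $\mu=\exp(-m^\eta)\norm B^2$. In time $O(m^{1+\delta})$, the algorithm computes numbers $u_e$ such that, with high probability,
\[
    u_e\ge\vec b_e^\top(B^\top B+\mu I)^{-1}\vec b_e\quad\text{for all }e,\qquad\sum_eu_e=O(nm^\delta).
\]
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:shrink} a total of $\lceil2/\eta\rceil$ times, keeping $m$ and all parameters fixed. The final matrix $\tilde B$ has at most $1+2nm^{O(\alpha)}$ rows. Let $F$ and $F'$ be the products of the corresponding matrices from the individual steps. The number of steps is constant, so both have norm at most a known constant $c_1$. The matrices $B-F\tilde B$ and $\tilde B-F'B$ are negligible, and hence so is $B-FF'B$.

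Let $\vec f_e^\top$ and $\vec r_e^\top$ be the $e$-th rows of $F$ and $B-FF'B$. For every $\vec x$,
\[
    |\vec b_e^\top\vec x|\le c_1\norm{\vec f_e}\norm{B\vec x}+\norm{\vec r_e}\norm{\vec x}.
\]
By Cauchy--Schwarz,
\[
    \vec b_e^\top(B^\top B+\mu I)^{-1}\vec b_e
    =\max_{\vec x\ne0}\frac{(\vec b_e^\top\vec x)^2}{\norm{B\vec x}^2+\mu\norm{\vec x}^2}
    \le c_1^2\norm{\vec f_e}^2+\frac{\norm{\vec r_e}^2}\mu
    \le c_1^2\norm{\vec f_e}^2+\frac1m .
\]
Lemma~\ref{lem:tools}(a) yields numbers $u_e$ between one and four times the right side. Since $F$ has one column for each row of $\tilde B$, we have $\sum_e\norm{\vec f_e}^2=\norm F_F^2\le nm^{O(\alpha)}$. The total time is $m^{1+O(\alpha)}$, and the choice of $\alpha$ completes the proof.
\end{proof}

Taking blocks of width one covers every matrix with at most $q$ nonzeros per row. Sampling now gives sparsifiers.

\begin{theorem}\label{thm:sparsify}
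For all fixed $q\ge2$ and $0<\delta\le1$, there is $\eta>0$ for which the following holds. Let $L=L_1+\dots+L_m$ be an $n\times n$ block matrix with blocks of size $d\le m^\eta$. Suppose each $L_e$ is positive semidefinite and is given as a principal submatrix on at most $q$ block indices. Let $0<\epsilon\le1$ and $\mu=\exp(-m^\eta)\norm L$. In time $O(m^{1+\delta})$ we can compute multipliers $s_e\ge0$ such that, with high probability, $O(nm^\delta/\epsilon^2)$ of them are nonzero and
\[
    -\epsilon(L+\mu I)\preceq\sum_es_eL_e-L\preceq\epsilon(L+\mu I).
\]
\end{theorem}

\begin{proof}
Assume $L\ne0$. Let $\eta_0$ be the exponent of Theorem~\ref{thm:leverage} for $q$ and $\delta/3$, and take $\eta=\min\{\eta_0,\delta/4\}$. Pivoted Cholesky factorizations of the $L_e$ take time $O(md^3)$. They give $L=B^\top B$, where $B$ is $q$-local and has $qd$ rows for each $e$. Apply Theorem~\ref{thm:leverage} to $B$. Its regularization parameter is at most $\mu$, so it also bounds the $\mu$-leverage scores.

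Let $u_e$ be the sum of the bounds for the rows that belong to $L_e$, and let
\[
    X_e=(L+\mu I)^{-1/2}L_e(L+\mu I)^{-1/2}.
\]
Then $u_e\ge\tr X_e\ge\norm{X_e}$ and $\sum_eX_e\preceq I$. Lemma~\ref{lem:tools}(c) gives the inequality with $O(\epsilon^{-2}n(dm)^{\delta/3}\log m)$ nonzero multipliers. The time is $O(md^3+(dm)^{1+\delta/3})$. Both are within the stated bounds because $d\le m^{\delta/4}$.
\end{proof}

\begin{cor}\label{cor:laplacian}
For every fixed $0<\delta\le1$, there is $\eta>0$ for which the following holds. Let $G$ be a matrix-weighted graph with $n$ vertices, $m$ edges, and weights of size $d\le m^\eta$. Assume that either
\begin{enumerate}[label=(\roman*)]
    \item the nonzero eigenvalues of $L_G$ lie within a factor $\exp(m^\eta)$ of each other, or
    \item the edge weights are positive definite, and all their eigenvalues lie within a factor $\exp(m^\eta)$ of each other.
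\end{enumerate}
For $0<\epsilon<1$ we can, with high probability and in time $O(m^{1+\delta})$, find a support graph $H$ with $O(nm^\delta/\epsilon^2)$ edges and
\[
    (1-\epsilon)L_G\preceq L_H\preceq(1+\epsilon)L_G .
\]
\end{cor}

\begin{proof}
Let $\eta$ be half the exponent of Theorem~\ref{thm:sparsify} for $q=2$. Apply that theorem with accuracy $\epsilon/2$ to the edge part $L\preceq L_G$. With $\mu=\exp(-m^{2\eta})\norm L$, it gives
\[
    \pm(L_H-L_G)\preceq\tfrac\epsilon2(L+\mu I).
\]
Every edge term vanishes on $\ker L\supseteq\ker L_G$, and hence so does $L_H-L_G$. In case (i) it suffices to consider vectors orthogonal to $\ker L_G$. On these, $L+\mu I\preceq2L_G$.

In case (ii), scale the weights so that their eigenvalues lie in $[1,\exp(m^\eta)]$. Compare $L$ with the unweighted scalar Laplacian in each coordinate. This shows that $\norm L\le2m\exp(m^\eta)$ and that the nonzero eigenvalues of $L$ are at least $(m+1)^{-2}$, which exceeds $\mu$ for large $m$. So $L+\mu I\preceq2L\preceq2L_G$ on the vectors orthogonal to $\ker L$, and $\pm(L_H-L_G)\preceq\epsilon L\preceq\epsilon L_G$ follows.
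\end{proof}

For a friction matrix $\Gamma$, case (i) applies whenever every cell-substrate friction matrix is at least $\exp(-m^\eta)\norm\Gamma I$. The contact areas and contact friction matrices are otherwise arbitrary, and one of the two friction coefficients may be zero.

\section{Discussion}\label{sec:discussion}

The two main results of the scalar theory behave differently under matrix weights. Solving becomes as hard as for general sparse systems. Sparsification stays almost linear for condition numbers up to $\exp(m^\eta)$, and bounded row support is the only structure it needs. Theorem~\ref{thm:sparsify} thus also covers trusses, finite element matrices with bounded element size, and sheaf Laplacians on graphs with bounded stalk dimension. The matrix $F$ in the proof of Theorem~\ref{thm:leverage} expresses every row through the retained ones. It is an approximate embedding in the algebraic sense of Boman and Hendrickson \cite{BH}, and it takes the place of the support paths in \cite{SB}.

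The closest structural work is that of Chen, Khanna, and Li \cite{CKL}. For use in linear sketching, they show that a sufficiently dense matrix-weighted graph becomes an almost regular expander after a few edges are scaled down. Our projection $D$ serves a purpose similar to their regularization. Our decomposition ignores the weights altogether. It needs no Cheeger inequality for matrix-weighted graphs, the natural form of which is false \cite{Hansen}.

Several ingredients are adapted from elsewhere. The alternative between a small trace and a small poorly expanding set comes from Arora, Barak, and Steurer \cite{ABS}. Truncated walks with random starts and budgets come from Spielman and Teng \cite{STlocal}, and Andersen \cite{Andersen} used a related local process to find dense subgraphs. The refinement in Theorem~\ref{thm:hierarchy} is a potential argument in the style of the regularity lemma \cite{Szemeredi}. Splitting variables is the idea behind fretsaw extensions \cite{ShT}, and removing a few slow directions is classical deflation \cite{Nicolaides}. What we add is the hierarchy on which all the walks mix at once, and the sweep that turns this into an annihilator for arbitrary entries.

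The results have clear limits. They do not give a faster solver, since $L_H$ need not be easy to factor. They do not help with the collision graphs of equal spheres benchmarked in \cite{SB}, which already have $O(n)$ edges. The constants are very large and $\eta$ is very small, so we make no claim about practical performance. We have also not analyzed rounding errors.

It remains open whether both factors $m^\delta$ can be replaced by powers of $\log m$, even for $2\times2$ weights. It is also open whether the bound on the number of nonzeros per row can be dropped. That would give row sampling for every matrix in time almost linear in its number of nonzeros.

\end{document}
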